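\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\trunc}{\mathrm{trunc}}
\newcommand{\capa}{\mathrm{cap}}

\begin{document}

\title{Entropy Encoders with a Constant Number\\ of Additions per Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric numeral systems (ANS) and arithmetic coding multiply or divide on every symbol. The known general-purpose variants that avoid these operations pay for precision: to lose only $2^{-r}$ bits per symbol, they need either tables of size $2^{\Omega(r)}$ or a number of operations that grows with $r$. We show that neither is necessary if the logarithms of the probabilities are available. Let an arbitrary adaptive model assign probabilities of the form $f/2^r$ and report $\log f$, to $6r$ fractional bits, together with $f$. We construct a deterministic encoder and decoder that use only additions, comparisons, shifts, and bit operations on words of at least $r$ bits, and $O(r^4)$ words of memory. After a precomputation polynomial in $r$, they process $n$ symbols in $O(n+r^4)$ operations and model queries. On every input, the encoding has length at most
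$\sum_i \log(2^r/f_i)+10r+3n/2^r$.
The scheme is first-in first-out (FIFO), with a delay of $O(r^5)$ bits. On a multitape Turing machine it takes $O(r)$ amortized steps per symbol.

For a static distribution the logarithms can be precomputed. Thus, a sequence of length $n=2^r$ over $\sigma$ symbols with known frequencies is encoded within $O(\log n)$ bits of its empirical entropy in $O(n)$ such operations and $O(\sigma+\log^4 n)$ words. The tabled ANS uses $\Theta(n)$ words and loses $O(\sigma+\log n)$ bits. If an adaptive model does not report logarithms, our time bound grows by a factor $O(\log r\log\log r)$, and we show that any comparably precise encoder must then, in effect, sum the logarithms itself.

\noindent\textbf{Keywords:} asymmetric numeral systems, arithmetic coding, multiplication-free coding, redundancy, FIFO
\end{abstract}

\section{Introduction}

Asymmetric numeral systems (ANS)~\cite{Duda} owe their success to the promise of compressing as well as arithmetic coding~\cite{WNC} at the cost of Huffman coding. The promise comes with a trade-off. The range ANS (rANS) is precise, but it multiplies and divides. The tabled ANS (tANS) only adds, shifts, and reads a table, but its precision is limited by the size of the table.

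Kosolobov~\cite{Kosolobov} quantified both sides of this trade-off in the worst case. On a sequence of length $n=2^r$ over an alphabet of size $\sigma$, the tANS with $n$ states exceeds the empirical entropy by at most $\sigma\log e+r$ bits,\footnote{Logarithms are binary.} and this is tight up to a constant factor when $\sigma\approx n/3$ (see also~\cite{YI}). His rANS with fixed accuracy $k$ replaces the division by about $k$ conditional subtractions and loses $O(2^{-k})$ bits per symbol. He also posed, as the main open problem, the construction of a FIFO encoder that performs as well as ANS, which works as a stack.

The same trade-off runs through the older work on multiplication-free arithmetic coding. One can round a factor to a few bits and multiply by shifts and additions~\cite{RM,MNW}, tabulate the products~\cite{HV,CABAC}, or add logarithms and tabulate their inverses~\cite{Rissanen,LogCCDM}. For a loss of $2^{-k}$ bits per symbol, these methods need $\Omega(k)$ operations or tables of size $2^{\Omega(k)}$. One can also simulate the arithmetic. Tables of size $2^{\varepsilon k}$ give constant time, and Brodnik, Miltersen, and Munro~\cite{BMM} multiply $w$-bit words in $(\log w)^{1+o(1)}$ additions, shifts, and Boolean operations, where $\Omega(\log w)$ are necessary in their model. Enumerative coding~\cite{Cover,Tomic} does work by additions with small tables, but it relies on a fixed distribution and, as far as we know, gives constant time per symbol only for constant alphabets.

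In this paper we remove the trade-off for every model that knows the logarithms of its frequencies. This includes all static distributions and all models that switch among precomputed distributions. With $r$-bit frequencies, our encoder and decoder spend $O(1)$ amortized additions, shifts, and bit operations per symbol, use $O(r^4)$ words besides the model, and lose $O(r)$ bits in total on any sequence of at most $2^r$ symbols. Hence, at constant time per symbol, the memory drops from $\varepsilon^{-\Omega(1)}$ to $O(\log^4\frac1\varepsilon)$ for a loss of $\varepsilon$ bits per symbol. The alphabet is arbitrary and no probabilistic assumptions are made. The scheme is FIFO with a bounded delay, so it also answers, asymptotically, the question of~\cite{Kosolobov} for tANS. The result is theoretical: the constants are large, and we do not claim a speedup in practice.

The idea is as follows. An ANS that multiplies only numbers of $O(\log r)$ bits is cheap, but its roundings leave a small part of the code space unused at each step. Our decoder accepts these parts too and handles them slowly. Then a block of symbols has many codewords, and the choice among them carries exactly the information that the roundings would waste. To make this choice, one needs the number of codewords, which is proportional to the product of the probabilities. A product is a sum of logarithms. Finally, almost all codewords pass through the slow parts only a few times, and the encoder never needs the others.

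Several ingredients are known. Carrying information in the choice of a codeword is bits-back coding~\cite{HvC,TBB}. Keeping a number together with its range is standard in randomness recycling~\cite{DS}, and cutting a range into powers of two goes back to Elias~\cite{Elias}. Our treatment of probable symbols resembles the fast path of the Z-coder~\cite{Z}, and our way to stop carries is in the spirit of Dodis, P\u{a}tra\c{s}cu, and Thorup~\cite{DPT}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:block} describes the code for one block, and Section~\ref{sec:fifo} joins the blocks into a FIFO encoder and proves the main theorem. Section~\ref{sec:conseq} treats static distributions, bit complexity, and the necessity of logarithms. Open problems are listed in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

We write $[i..j)$ for the set of integers $k$ with $i\le k<j$. Put $N=2^r$. Throughout, $r$ is assumed to exceed a suitable absolute constant, so that every polynomial in $r$ that we meet is smaller than $N$.

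Before each symbol, a \emph{model} partitions the set $[0..N)$ of \emph{slots} into intervals $[c..c+f)$, one for each symbol that may occur. The partition may depend on the preceding symbols in any way. The symbol that owns $[c..c+f)$ has \emph{frequency} $f$, \emph{probability} $p=f/N$, and \emph{cost} $\log(N/f)$. The \emph{redundancy} of an encoding is its length minus the total cost of the symbols.

As in rANS, the model answers two queries. Given a symbol, it returns $c$ and $f$. Given a slot, it returns the owner with its $c$ and $f$. The model \emph{supplies logarithms} if both queries also return the same $O(r)$-bit fixed-point number $\lambda$ with $|\lambda-\log f|\le N^{-6}$. A query counts as one operation, and the memory of the model is counted separately. The decoder is told when to stop.

An \emph{additive RAM} has words of at least $r$ bits. In unit time it can access memory, branch, add, subtract, compare, shift, apply bitwise Boolean operations, and find the highest set bit of a word. It cannot multiply or divide. All our numbers have $O(r)$ bits, so the listed operations take $O(1)$ time on them. We simulate two kinds of multiplication and division.
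\begin{itemize}
\item \emph{Long} operations, on $O(r)$-bit numbers, take $O(r)$ time by shifts and additions. Floating-point numbers have $7r$-bit mantissas, so one floating-point multiplication is a long operation with relative error $O(N^{-7})$.
\item \emph{Short} operations, on $O(\log r)$-bit numbers, take $O(1)$ time. Such numbers have $O(1)$ digits in base $2^{\lfloor(\log r)/3\rfloor}$, and the schoolbook algorithms in this base need tables with $O(r)$ entries.
\end{itemize}
All tables and constants that depend only on $r$ are precomputed in $r^{O(1)}$ time. A stack of bits is packed into words, so that $O(r)$ bits are pushed or popped in $O(1)$ time.

\section{Additive ANS}\label{sec:block}

A \emph{block} is a sequence of at most $m=r^4$ symbols. In this section we encode a block together with an auxiliary number of $O(r)$ bits, with a negligible loss.

\subsection{Products of Probabilities}\label{sec:products}

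The logarithms are used only in the following lemma. Put $\tau=1$ if the model supplies logarithms, and $\tau=\log r\log\log r$ otherwise.

\begin{lemma}\label{lem:product}
The product of at most $r^2$ given probabilities can be computed with relative error at most $N^{-5}$ in $O(\tau r^2)$ time.
\end{lemma}

\begin{proof}
If the logarithms are supplied, add up the numbers $\lambda-r$. The sum $s$ has error at most $r^2N^{-6}$. To compute $2^s$, multiply $2^{\lfloor s\rfloor}$ by the precomputed constants $2^{2^{-i}}$ that correspond to the ones among the first $7r$ bits of $s-\lfloor s\rfloor$. This takes $O(r)$ long operations, and the relative error is $O(r^2N^{-6})$.

Otherwise, scale each factor into $(\frac12,1]$ by a shift and sum the exponents separately. Split the factors into $r$ lanes of $r$ factors each, padding with ones. The product in a lane is at least $1/N$, so fixed-point arithmetic with $8r$ fractional bits gives it with relative error $O(rN^{-7})$. We process the lanes simultaneously, keeping the $i$th bits of all lanes in one word. Each of the $r$ steps transposes an $r\times O(r)$ bit matrix, in $O(r\log r)$ shifts and Boolean operations~\cite{Warren}, and evaluates a multiplication circuit with one word operation per gate. For $O(r)$-bit numbers, such a circuit with $O(r\log r\log\log r)$ gates is constructible in polynomial time~\cite{SS}. Finally, we transpose back and multiply the $r$ results by long operations.
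\end{proof}

Let a block have $m'\le m$ symbols with probabilities $p_0,\ldots,p_{m'-1}$. Put $P_t=\prod_{i\ge t}p_i$, so that $P_{m'}=1$. Cut the block into \emph{groups} of $r^2$ symbols (the last may be shorter). We define floating-point approximations $\tilde P_t$ as follows. At the group boundaries, they are obtained by multiplying the results of Lemma~\ref{lem:product} from right to left. Inside a group, they are obtained from the value at its right end by multiplying by one probability at a time. Then
\begin{equation}\label{eq:P}
|\tilde P_t-P_t|\le \tfrac12N^{-4}P_t .
\end{equation}
All boundary values take $O(\tau m)$ time together. The values inside a group take $O(r^3)$ time and are computed only on demand. The encoder and the decoder obtain identical values.

\subsection{ANS with Short Multipliers}\label{sec:step}

Let $G$ be the least power of two with $G\ge4rm$, and put $b=2\log G+2$. Thus $b=O(\log r)$ and $b\le r$. For an integer $v\ge1$, let $\trunc(v)$ be $v$ with all but its $b$ leading bits cleared. We have $\trunc(v)\ge(1-2^{1-b})v$. We write $\trunc(v)$ as $M'2^d$, where $d=\max\{0,\lfloor\log v\rfloor+1-b\}$ and $M'<2^b$.

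It is convenient to begin with the decoder. Its state consists of integers $0\le\mu<M<2^b$ and a stack of bits. Initially $M=1$, $\mu=0$, and the stack holds the codeword with its first bit on top (that is, the unread input serves as the bottom of the stack). To decode a symbol, it pops $r$ bits, treats them as a slot $x$, and outputs the owner of $x$. Let $[c..c+f)$ be the interval of this symbol and $\rho=x-c$. It remains to put the pair $(\mu,\rho)\in[0..M)\times[0..f)$ back into the state. With $\hat f=\trunc(f)$, define
\begin{equation}\label{eq:v}
v=\begin{cases}\mu\hat f+\rho&\text{if }\rho<\hat f,\\ \rho M+\mu&\text{otherwise.}\end{cases}
\end{equation}
The first case covers $[0..M\hat f)$ and the second covers $[M\hat f..Mf)$, so~\eqref{eq:v} is a bijection onto $[0..Mf)$.

We cut $[0..Mf)$ into \emph{pieces}. The \emph{main piece} is $[0..M'2^d)$, where $M'2^d=\trunc(M\hat f)$. The remainder is cut, according to the binary representation of its length, into at most $r+b\le2r$ \emph{minor pieces} of decreasing lengths. We write the length of a minor piece as $M'2^d$ with $M'=1$. The total length of the minor pieces is at most
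\begin{equation}\label{eq:minor}
\bigl(1-(1-2^{1-b})^2\bigr)Mf\le 2^{2-b}Mf=G^{-2}Mf .
\end{equation}
Suppose that $v$ has offset $o$ in a piece of length $M'2^d$. The decoder assigns $M=M'$ and $\mu=\lfloor o/2^d\rfloor$, and pushes the $d$ low bits of $o$. This completes the step.

The step can be inverted if one knows the old $M$, the numbers $c$ and $f$, and the piece. One pops $d$ bits, restores $o$ and $v$, inverts~\eqref{eq:v}, and pushes the $r$ bits of $c+\rho$. Moreover, every state whose value of $M$ is $M'$ and whose stack has at least $d$ bits arises in this way.

Since $\hat f$ is a shifted short number, a step through the main piece takes $O(1)$ time in both directions. It needs only the short products behind $M\hat f$ and $\mu\hat f$ and, for the inversion, one short division. A step through a minor piece takes $O(r)$ time.

An encoder that always chose the main piece would be an ordinary ANS of low precision, losing up to about $G^{-2}$ bits per symbol. We now recover this loss.

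\subsection{Using the Minor Pieces}\label{sec:tree}

Fix a block. Choose the codeword length $\ell$ so that $2^\ell\tilde P_0\in[N^6/4,\,N^6/2)$. The possible choices of pieces form a tree. A node $u=(t,M,e,j)$ records that $t$ symbols have been decoded, the current value of $M$, the height $e$ of the stack, and the number $j$ of minor steps made so far. The root is $(0,1,\ell,0)$, and the nodes with $t=m'$ are leaves. Any other node has one child for each piece. For a piece of length $M'2^d$, this child is $(t+1,M',e-r+d,j')$, where $j'=j$ for the main piece and $j'=j+1$ otherwise. We list the children as $u_0,u_1,\ldots,u_k$, with the main child first. Formally we allow $e$ to be negative, although the encoder will never choose such nodes.

Define the \emph{weight} of a node by $W(u)=M2^eP_t$. The lengths of the pieces sum to $Mf=MNp_t$. Together with~\eqref{eq:minor}, this gives
\begin{equation}\label{eq:weights}
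W(u)=\sum_{i=0}^kW(u_i),\qquad W(u_i)\le G^{-2}W(u)\quad\text{for }i\ge1 .
\end{equation}
By~\eqref{eq:P}, the root has weight between $N^6/5$ and $N^6$. Hence $W(u)\le N^6G^{-2j}$ for every node, and the integer $\tilde W(u)=\lfloor M2^e\tilde P_t\rfloor$ satisfies
\begin{equation}\label{eq:Werr}
|\tilde W(u)-W(u)|\le N^2 .
\end{equation}

The weight of a leaf is the number of its states, so the weight of the root is, ideally, the number of codewords of the block. We cannot number all these codewords quickly. Instead, we give each node a \emph{capacity} slightly below its weight. The deficit covers both the rounding errors and the paths with many minor steps. Put $K=\lceil2r/\log G\rceil$, so that $K\le r$ and $N^2\le G^K<GN^2$. For nodes with $j\le K$, define
\[
\capa(u)=\tilde W(u)-(m'-t+1)E_j,\qquad\text{where }E_j=2N^2G^{K-j}.
\]
A capacity may be negative.

\begin{lemma}\label{lem:cap}
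Suppose that $\capa(u)>0$. Then $W(u)>N^2$, $j<K$, and $e\ge r$. If $u$ is a leaf, then $\capa(u)\le M2^e$. Otherwise, $\capa(u)\le\sum_{i=0}^k\capa(u_i)$.
\end{lemma}

\begin{proof}
We have $\tilde W(u)>E_j\ge2N^2$, so $W(u)>N^2$ by~\eqref{eq:Werr}. A node with $j=K$ has weight at most $N^6G^{-2K}\le N^2$, hence $j<K$. Since $M2^e\ge W(u)>N^2$ and $M<N$, we get $e\ge r$. For a leaf, $\capa(u)\le\tilde W(u)-N^2\le W(u)=M2^e$.

For an inner node, \eqref{eq:weights} and \eqref{eq:Werr} give $\sum_i\tilde W(u_i)\ge\tilde W(u)-(k+2)N^2$. Using $k\le2r$, $2N^2\le E_{j+1}$, and $E_j=GE_{j+1}$, we obtain
\begin{align*}
\sum_{i=0}^k\capa(u_i)-\capa(u)&\ge E_j-(k+2)N^2-kmE_{j+1}\\
&\ge\bigl(G-(r+1)-2rm\bigr)E_{j+1}\ge0 .\qedhere
\end{align*}
\end{proof}

Let $X$ be the capacity of the root. It is smaller than the weight $2^\ell P_0$ of the root, by at most $N^2+2(m+1)GN^4\le N^5/5$. Therefore
\begin{equation}\label{eq:X}
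X\ge(1-1/N)\,2^\ell P_0,\qquad N^6/6\le X\le N^6 .
\end{equation}

\paragraph{Encoding.}
Given a number $z\in[0..X)$, the encoder descends from the root and maintains the invariant $0\le z<\capa(u)$. In a \emph{slow step}, it inspects the children $u_0,u_1,\ldots$ in order. If $z<\capa(u_i)$, it moves to $u_i$. Otherwise, it subtracts $\capa(u_i)$ from $z$ and inspects the next child. The number $z$ stays nonnegative, and the last inequality of Lemma~\ref{lem:cap} guarantees that some child is accepted. Note that a move to the main child does not change $z$.

Slow steps need long operations, so the encoder first tries to skip each group. It follows the main children to the end of the group, in $O(1)$ time per symbol, and computes the capacity of the node $u'$ that it reaches. If $z<\capa(u')$, it moves to $u'$. Otherwise, it returns to the beginning of the group and passes the group by slow steps. In the latter case it makes a minor step in this group. Indeed, slow steps through main children only would reach $u'$ with the same $z$, contradicting the invariant.

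By Lemma~\ref{lem:cap}, the path has fewer than $K$ minor steps. Thus, fewer than $K$ groups are passed slowly, each in $O(r^3)$ time. A minor step inspects $O(r)$ children, which takes $O(r^2)$ time. Hence the descent takes $O(m+Kr^3)=O(r^4)$ time.

The descent ends in a leaf with $z<M2^e$. The encoder puts $\mu=\lfloor z/2^e\rfloor$, fills the stack with the $e$ low bits of $z$, and inverts the steps along the path from the leaf to the root. Every node on the path, including the skipped ones, has at least the weight of the leaf, which exceeds $N^2$. So each has $e\ge r$, and all the steps are well defined. At the root we have $M=1$ and $\mu=0$, and the $\ell$ bits in the stack form the codeword.

\paragraph{Decoding.}
The decoder executes the steps of Section~\ref{sec:step}, which require neither $\ell$ nor any capacities. It retraces the path of the encoder, outputs the symbols one by one, and records the minor steps and the net change of the stack height. After the last symbol, it computes the boundary values $\tilde P_t$, and from them $\ell$ and $X$. Now it knows the heights $e$ along the path. It pops the remaining $O(r)$ bits of the codeword and obtains the value of $z$ at the leaf. For each minor step, say to the child $u_i$, it adds $\capa(u_0)+\cdots+\capa(u_{i-1})$ to $z$, in $O(r^3)$ time. This restores the original $z$.

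Both sides store $O(m)$ words, since $\ell=O(mr)$. We have proved the following lemma.

\begin{lemma}\label{lem:block}
A block of at most $r^4$ symbols, whose probabilities have product $P_0$, determines integers $\ell$ and $X$ that satisfy~\eqref{eq:X}. The block together with any $z\in[0..X)$ can be encoded in $\ell$ bits. The decoder outputs the symbols in order and, after the last one, finds $\ell$, $X$, and $z$, reading nothing beyond the codeword. Computing $X$, encoding, and decoding take $O(\tau r^4)$ time and $O(r^4)$ words.
\end{lemma}

\section{FIFO Encoder}\label{sec:fifo}

The number $z$ of a block must be filled with useful data, since otherwise we lose $\Theta(r)$ bits per block. Filling it from the next codeword would make each block wait for all later ones, as in the usual ANS. Instead, we alternate the blocks with \emph{phases} of a range coder, each holding $O(r)$ bits of information, and store the output of the range coder in the numbers $z$. A phase may contain very many probable symbols, so the range coder also has to avoid long operations on most of them.

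\subsection{Lazy Range Coding}\label{sec:lazy}

The range coder has a range $R$, known to both sides, and the decoder holds a number $y\in[0..R)$. Call the owner of the slot $N/2$ the \emph{central} symbol. Every symbol with $f>N/2$ is central. In this subsection we rotate the slots cyclically so that the interval of the central symbol starts at~$0$. This costs one more query per symbol, and all intervals remain contiguous.

A phase starts with $R<N^{10}$ and executes \emph{rounds} while $R\ge N^4$ and the input is not exhausted. Let $D$ be the sum of $N-f$ over the symbols of the current round. The round ends as soon as $D\ge N/2$, or it has $r^2$ symbols, or the input ends. It is \emph{quiet} if it has $r^2$ symbols and $D<N/2$, and \emph{loud} otherwise. Only the last symbol of a loud round can be non-central. The product $Q$ of the probabilities in a round satisfies
\begin{equation}\label{eq:Q}
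1-D/N\le Q\le \exp(-D/N),\qquad Q\ge 1/(2N).
\end{equation}
The last bound follows by applying the first one to all symbols but the last.

Let $[c_j..c_j+f_j)$, for $j=0,1,\ldots$, be the rotated intervals of the symbols of the round. An ordinary range coder would compute
\[
T_0=R,\qquad T_{j+1}=\lfloor T_j/N\rfloor f_j .
\]
Its decoder would identify the $j$th symbol by the slot $\lfloor y/\lfloor T_j/N\rfloor\rfloor$ and subtract the \emph{offset} $\lfloor T_j/N\rfloor c_j$ from $y$. The offset of a central symbol is zero. Each step loses less than $N$ by rounding, and $r^2\le N$, so
\begin{equation}\label{eq:T}
T_j\ge R\prod_{i<j}\frac{f_i}{N}-N^2 .
\end{equation}
In a loud round, the new range $R'$ is the last of the numbers $T_j$. In a quiet round, we put $R'=\lfloor R\tilde Q(1-1/N)\rfloor$, where $\tilde Q$ is the approximation of $Q$ from Lemma~\ref{lem:product}. Since $R\ge N^4$ and $Q>1/2$ in a quiet round, we then have
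\begin{equation}\label{eq:quiet}
R'\le RQ-N^2 .
\end{equation}
By~\eqref{eq:T}, this is at most the last $T_j$. So in both cases the round selects a subinterval of length $R'$ of the interval selected by the ordinary range coder. In both cases, using $RQ\ge N^3/2$, we also have
\begin{equation}\label{eq:round}
(1-2/N)RQ\le R'\le RQ .
\end{equation}

The encoder stores the symbols of a round and computes the numbers $T_j$ only if the round turns out to be loud, in $O(r^3)$ time. By~\eqref{eq:Q} and~\eqref{eq:round}, every loud round, except possibly the last one of the input, multiplies $R$ by at most $\exp(-1/2)$. Hence a phase has $O(r)$ loud rounds. A quiet round takes $O(\tau r^2)$ time, which is $O(\tau)$ per symbol.

The decoder must output each symbol before it knows the kind of the round. Let $D^\circ$ be the value that $D$ would take if the next symbol were central. By~\eqref{eq:Q} and~\eqref{eq:T}, this symbol is certainly central if
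\begin{equation}\label{eq:test}
RD^\circ/N+N^2<R-y .
\end{equation}
The numbers $R$ and $y$ do not change before the last symbol of the round. So, after one long division at the start of the round, the test~\eqref{eq:test} is a comparison of $D^\circ$ with a fixed integer. If the test fails, the decoder computes the numbers $T_j$ and decodes the rest of the round as the ordinary range coder does, in $O(r^3)$ time. It also computes them at the end of any loud round.

We claim that the test fails in only $O(r)$ quiet rounds of a phase. Consider the gap $R-y$. It is a positive integer below $N^{10}$, and it never increases during the phase because the selected intervals are nested. Suppose that the test fails in a quiet round. All its symbols are central, so $D^\circ\le D$ and $R-y\le RD/N+N^2$. Since $D/N<1/2$, we have $1-Q\ge1-\exp(-D/N)\ge\frac34D/N$. Now~\eqref{eq:quiet} gives
\[
R-R'\ge R(1-Q)+N^2\ge\tfrac34(R-y).
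\]
As $y$ does not change in a quiet round, the gap shrinks by a factor of at least four, and the claim follows.

Thus, on both sides, a phase with $n'$ symbols takes $O(\tau n'+r^4)$ time and $O(r^2)$ words.

\subsection{Interleaving Blocks and Phases}\label{sec:interleave}

We split the input into block~1, phase~1, block~2, phase~2, \ldots, block~$k$, phase~$k$. Every block has $m$ symbols, unless the input ends in it, in which case phase~$k$ is empty. The encoding is the concatenation of the codewords of the blocks. The phases have no output of their own.

Let $\ell_i$ and $X_i$ be the numbers of Lemma~\ref{lem:block} for block~$i$, and put $S_i=X_i-N^4$. Initially $R=1$ and $y=0$. Having decoded block~$i$ and its number $z_i$, the decoder assigns
\begin{equation}\label{eq:renorm}
y\leftarrow yS_i+z_i,\qquad R\leftarrow RS_i,
\end{equation}
and runs phase~$i$. Before~\eqref{eq:renorm} we have $1\le R<N^4$, so after it $N^4\le R<N^{10}$, as required.

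Let $R_i$ be the range at the end of phase~$i$, with $R_0=1$, and let $L_i$ be the sum of the offsets in this phase. The numbers $S_i$, $R_i$, and $L_i$ depend only on the symbols, so the encoder computes them as it reads the input. Phase~$i$ selects the subinterval $[L_i..L_i+R_i)$ of $[0..R_{i-1}S_i)$. It is decoded correctly whenever it starts with $y$ in this subinterval, and then it ends with $y-L_i$ in place of $y$. Define
\[
h_i=\lfloor L_i/S_i\rfloor,\qquad h_{k+1}=0,\qquad z_i=(L_i\bmod S_i)+h_{i+1}.
\]
We have $h_i<R_{i-1}$. In particular $h_1=0$, and $h_{i+1}<N^4$ because $R_i<N^4$ for $i<k$. Hence $z_i<S_i+N^4=X_i$, and $z_i$ can be encoded with block~$i$. The reserve of $N^4$ values in each $X_i$ is what prevents carries.

We check by induction that $y=h_i$ before block~$i$. This holds for $i=1$. The assignment~\eqref{eq:renorm} then gives $y=h_iS_i+z_i=L_i+h_{i+1}$, and $0\le h_{i+1}<R_i$. So phase~$i$ is decoded correctly and ends with $y=h_{i+1}$. Note that the decoder need not know the length of the input in advance: it never uses the number $z$ of an incomplete block.

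\paragraph{Length.}
By~\eqref{eq:X}, we have $S_i\ge(1-2/N)2^{\ell_i}P$, where $P$ is the product of the probabilities in block~$i$. Multiply these inequalities and the lower bounds~\eqref{eq:round} over all blocks and rounds, of which there are at most $n$. Denoting by $f_1,\ldots,f_n$ the frequencies of the input symbols, we get
\[
N^{10}>R_k\ge(1-2/N)^n\;2^{\ell_1+\cdots+\ell_k}\prod_{i=1}^n\frac{f_i}{N}.
\]
Since $-\log(1-2/N)\le3/N$, the redundancy is at most $10r+3n/N$.

\paragraph{Delay, time, and memory.}
The number $z_i$ is known when phase~$i+1$ ends, and at that moment the encoder emits the codeword of block~$i$. The codewords of the blocks $1,\ldots,i$ suffice to decode everything up to the end of phase~$i$. Therefore the symbols that have been read but cannot be decoded yet lie in at most two blocks and two phases. A block costs at most $r^5$ bits and, by~\eqref{eq:round}, a phase costs at most $10r$ bits. The encoder keeps only two blocks and the current round. Every nonempty phase follows a full block, whose $r^4$ symbols pay for the additive $O(r^4)$ term in the time of the phase. This completes the proof of the main theorem.

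\begin{theorem}\label{thm:main}
Let $r$ exceed an absolute constant, and let an arbitrary adaptive model assign the probabilities $f_1/2^r,\ldots,f_n/2^r$ to the symbols of a sequence. There are a deterministic one-pass encoder and decoder for the additive RAM with the following properties.
\begin{enumerate}
\item The length of the encoding is at most
\[
\sum_{i=1}^n\log\frac{2^r}{f_i}+10r+\frac{3n}{2^r}.
\]
\item After a precomputation that depends only on $r$ and takes $r^{O(1)}$ time, both use $O(r^4)$ words and $O(n)$ model queries. Their time is $O(n+r^4)$ if the model supplies logarithms, and $O((n+r^4)\log r\log\log r)$ otherwise.
\item The symbols are decoded in the order in which they were encoded. Between any two input symbols, those symbols that cannot yet be decoded from the emitted bits have total cost $O(r^5)$.
\end{enumerate}
\end{theorem}

\section{Consequences}\label{sec:conseq}

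\subsection{Static Distributions}

Consider the setting of~\cite{Kosolobov}. The sequence has length $n=2^r$, each symbol $a\in[0..\sigma)$ occurs in it $f_a\ge1$ times, and both sides know the frequencies. We need a model that supplies logarithms and finds the owner of a slot in $O(1)$ time, without a table of size $n$.

One logarithm is computed to $O(r)$ bits by repeated squaring, in $O(r)$ long operations. We tabulate $\log f$ for $f\le r^2$. At most $n/r^2$ symbols have larger frequencies, and we treat them individually. This takes $O(n+r^4)$ time in total.

Next, bucket-sort the symbols by increasing $\lfloor\log f_a\rfloor$ and allocate their intervals in this order. For a slot $x$ owned by $a$, put $u(x)=2^{\lfloor\log f_a\rfloor}$. The function $u$ is nondecreasing. For each $i\in[0..r)$, cut the range $[2^i..2^{i+1})$ into cells of length $\min\{2^i,u(2^i)\}$ and store the owner of the first slot of each cell. The slot $0$ belongs to the first symbol. Every interval that meets a cell is at least as long as the cell, so a cell meets at most two intervals. Thus the owner of $x$ is found by computing $\lfloor\log x\rfloor$, a shift, and a comparison.

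To count the cells, note that for $i\ge1$ monotonicity gives
\[
\frac{2^i}{u(2^i)}\le2\sum_{x\in[2^{i-1}..2^i)}\frac1{u(x)},
\qquad\text{while}\qquad
\sum_{x\in[0..n)}\frac1{u(x)}<2\sigma .
\]
So there are $O(\sigma+r)$ cells, and they are filled in one scan. Theorem~\ref{thm:main} now yields the following.

\begin{theorem}\label{thm:static}
Let a sequence of length $n=2^r$ contain each symbol $a\in[0..\sigma)$ exactly $f_a\ge1$ times, and let the frequencies be known to both sides. On the additive RAM, the sequence can be encoded into
\[
\sum_{a\in[0..\sigma)}f_a\log\frac n{f_a}+10\log n+O(1)
\]
bits and decoded in FIFO order, in $O(n)$ time and $O(\sigma+\log^4n)$ words. The time includes all precomputations.
\end{theorem}

In contrast to the tANS, the redundancy does not depend on $\sigma$, and the memory depends on $n$ only polylogarithmically. For small $\sigma$, the bound $\sigma\log e+\log n$ of~\cite{Kosolobov} is better by a constant factor. If the same tables are built for several distributions, a model may switch between them on every symbol.

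\subsection{Bit Complexity}

Theorem~\ref{thm:main} does not hide work in unit-cost table lookups. Consider a multitape Turing machine whose queries to the model are answered on a separate tape. Each additive operation on $O(r)$-bit numbers takes $O(r)$ steps, and so a long operation takes $O(r^2)$ steps. A short operation needs no tables, since the schoolbook algorithms perform it in $O(\log^2r)$ steps.

The remaining data are a constant number of lists: the stored blocks and round, the values $\tilde P_t$, the path in the tree, the constants $2^{2^{-i}}$, and the bit stack. We keep each list on its own tape. The algorithms scan these lists forward or backward and rescan single groups, so the head movements are bounded by $O(r)$ times the number of operations already counted. We obtain the following theorem.

\begin{theorem}\label{thm:tm}
If the model supplies logarithms, then the encoder and the decoder of Theorem~\ref{thm:main} can be run on a multitape Turing machine in $O((n+r^4)\,r)$ steps, not counting the work of the model and the $r^{O(1)}$ precomputation.
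\end{theorem}

For $n\ge r^4$, this is linear in the size of the data supplied by the model. The standard rANS and arithmetic coding multiply $r$-bit numbers on every symbol, and no linear-time algorithm is known for that~\cite{HvdH,OpenAI}.

\subsection{The Role of Logarithms}

One may ask whether constant time is possible for models that do not supply logarithms. We do not know, but we show that such an encoder would have to find the sum of the logarithms anyway.

Suppose that an encoder has redundancy at most $B\le N$ for all models and all sequences of length $n\le N$. Let integers $g_1,\ldots,g_k$ with $N/2<g_i\le N$ be given, where $k\le n/16$. We build a model with a counter $i$, initially~$1$. While $i\le k$, the model gives the slots $[0..g_i)$ to a symbol that increments the counter. It cuts the other slots into intervals whose lengths are the powers of two in the binary representation of $N-g_i$, with the longest interval last. Such a slot $x$ belongs to the interval of length $2^j$, where $j$ is the highest bit in which $N-1-x$ and $N-g_i$ differ. So the queries take $O(1)$ additive operations. Once $i>k$, a single symbol owns all slots.

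Generate $n$ symbols from this model by drawing random slots, and encode them. The expected number of symbols needed to exhaust the counter is at most $2k$, so the counter is exhausted with probability at least $7/8$. In that case the total cost is $C=\sum_i\log(N/g_i)+J$, where the integer $J$ is the cost of the other symbols and is known to us.

The length $\ell$ of the encoding is at most $C+B$. Conversely, at most $2^l$ sequences have encodings of length $l$, and a sequence of cost $C$ has probability $2^{-C}$. Hence the probability that $\ell=l$ and $C>l+s$ is at most $2^{-s}$. Summing over $l\le nr+B$ with $s=\log(8(nr+B+1))=O(r)$, we see that $C\le\ell+O(r)$ with probability at least $7/8$. Thus $kr+J-\ell$ approximates $\sum_i\log g_i$, and the following theorem is proved.

\begin{theorem}\label{thm:converse}
Suppose that a deterministic encoder, which is not given logarithms, has redundancy at most $B\le2^r$ for all models and all sequences of length $n\le2^r$. Let $g_1,\ldots,g_k$ be any integers with $2^{r-1}<g_i\le2^r$, where $k\le n/16$. Then $\sum_i\log g_i$ can be found with additive error $B+O(r)$, with probability at least $3/4$, using one run of the encoder, $n$ random words, and $O(n)$ further additive operations.
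\end{theorem}

For $B=O(r)$ and $k=\Theta(2^r)$, this gives the average of the logarithms to $r-O(\log r)$ fractional bits. Theorem~\ref{thm:converse} is a reduction, not an unconditional lower bound.

\section{Conclusion and Open Problems}\label{sec:conclusion}

Theorems~\ref{thm:main} and~\ref{thm:static} show that, once the logarithms of the probabilities are known, an exponentially small loss per symbol requires neither a multiplication per symbol, nor large tables, nor the stack order of ANS. Several questions remain.

(i) Our time bounds are amortized. The decoder may pause for $r^{O(1)}$ operations at the end of a block, on a minor step, or in a loud round. Can it be made to spend $O(1)$ additive operations on every symbol?

(ii) Can the product in Lemma~\ref{lem:product} be computed without the logarithms in $O(1)$ additive operations per factor, using $r^{O(1)}$ memory? This would give constant time for all models. Theorem~\ref{thm:converse} shows that a similar task cannot be avoided.

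(iii) We did not optimize the memory $O(r^4)$, the delay $O(r^5)$, or the term $10r$. It would be interesting to know the least memory and delay that permit constant time, and whether a version with small blocks can compete with tANS in hardware.

(iv) We assumed that the frequencies sum to a power of two. Adaptive models based on counters have arbitrary totals and do not supply logarithms. Can they be handled, for large alphabets, in $O(1)$ additive operations per symbol and $O(\sigma)+r^{O(1)}$ words?

\begin{thebibliography}{99}

\bibitem{Duda}
J.~Duda.
\newblock Asymmetric numeral systems: entropy coding combining speed of {H}uffman coding with compression rate of arithmetic coding.
\newblock arXiv:1311.2540, 2013.

\bibitem{WNC}
I.~H. Witten, R.~M. Neal, and J.~G. Cleary.
\newblock Arithmetic coding for data compression.
\newblock {\em Communications of the ACM}, 30(6):520--540, 1987.

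\bibitem{Kosolobov}
D.~Kosolobov.
\newblock Efficiency of {ANS} entropy encoders.
\newblock arXiv:2201.02514, 2022.

\bibitem{YI}
H.~Yamamoto and K.~Iwata.
\newblock Asymmetric encoding-decoding schemes for lossless data compression.
\newblock arXiv:2601.10991, 2026.

\bibitem{RM}
J.~Rissanen and K.~M. Mohiuddin.
\newblock A multiplication-free multialphabet arithmetic code.
\newblock {\em IEEE Transactions on Communications}, 37(2):93--98, 1989.

\bibitem{MNW}
A.~Moffat, R.~M. Neal, and I.~H. Witten.
\newblock Arithmetic coding revisited.
\newblock {\em ACM Transactions on Information Systems}, 16(3):256--294, 1998.

\bibitem{HV}
P.~G. Howard and J.~S. Vitter.
\newblock Arithmetic coding for data compression.
\newblock {\em Proceedings of the IEEE}, 82(6):857--865, 1994.

\bibitem{CABAC}
D.~Marpe, H.~Schwarz, and T.~Wiegand.
\newblock Context-based adaptive binary arithmetic coding in the {H.264/AVC} video compression standard.
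\newblock {\em IEEE Transactions on Circuits and Systems for Video Technology}, 13(7):620--636, 2003.

\bibitem{Rissanen}
J.~J. Rissanen.
\newblock Generalized {K}raft inequality and arithmetic coding.
\newblock {\em IBM Journal of Research and Development}, 20(3):198--203, 1976.

\bibitem{LogCCDM}
Y.~C. G\"ultekin, F.~M.~J. Willems, and A.~Alvarado.
\newblock Log-{CCDM}: distribution matching via multiplication-free arithmetic coding.
\newblock arXiv:2207.04040, 2022.

\bibitem{BMM}
A.~Brodnik, P.~B. Miltersen, and J.~I. Munro.
\newblock Trans-dichotomous algorithms without multiplication: some upper and lower bounds.
\newblock In {\em Proc. WADS}, 1997.

\bibitem{Cover}
T.~M. Cover.
\newblock Enumerative source encoding.
\newblock {\em IEEE Transactions on Information Theory}, 19(1):73--77, 1973.

\bibitem{Tomic}
R.~V. Tomic.
\newblock Quantized indexing: beyond arithmetic coding.
\newblock In {\em Proc. Data Compression Conference}, 2006.

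\bibitem{HvC}
G.~E. Hinton and D.~van Camp.
\newblock Keeping the neural networks simple by minimizing the description length of the weights.
\newblock In {\em Proc. COLT}, 1993.

\bibitem{TBB}
J.~Townsend, T.~Bird, and D.~Barber.
\newblock Practical lossless compression with latent variables using bits back coding.
\newblock In {\em Proc. ICLR}, 2019.

\bibitem{DS}
T.~L. Draper and F.~A. Saad.
\newblock Efficient online random sampling via randomness recycling.
\newblock arXiv:2505.18879, 2025.

\bibitem{Elias}
P.~Elias.
\newblock The efficient construction of an unbiased random sequence.
\newblock {\em Annals of Mathematical Statistics}, 43(3):865--870, 1972.

\bibitem{Z}
L.~Bottou, P.~G. Howard, and Y.~Bengio.
\newblock The {Z}-coder adaptive binary coder.
\newblock In {\em Proc. Data Compression Conference}, 1998.

\bibitem{DPT}
Y.~Dodis, M.~P\u{a}tra\c{s}cu, and M.~Thorup.
\newblock Changing base without losing space.
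\newblock In {\em Proc. STOC}, 2010.

\bibitem{Warren}
H.~S. Warren.
\newblock {\em Hacker's Delight}.
\newblock Addison-Wesley, 2nd edition, 2012.

\bibitem{SS}
A.~Sch\"onhage and V.~Strassen.
\newblock Schnelle {M}ultiplikation gro{\ss}er {Z}ahlen.
\newblock {\em Computing}, 7:281--292, 1971.

\bibitem{HvdH}
D.~Harvey and J.~van~der Hoeven.
\newblock Integer multiplication in time $O(n\log n)$.
\newblock {\em Annals of Mathematics}, 193(2):563--617, 2021.

\bibitem{OpenAI}
OpenAI.
\newblock Integer multiplication below $n\log n$.
\newblock Preprint, \url{https://github.com/openai/math}, 2026.

\end{thebibliography}

\end{document}
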